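\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fr}{\mathrm F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\err}{\mathsf{Err}(\psi,\psi')}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Exact recovery with edges of arbitrary size]{Exact Recovery by Spectral Hypergraph Partitioning with Edges of Arbitrary Size}
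\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghoshdastidar and Dukkipati showed that partitioning with the normalized hypergraph Laplacian is weakly consistent under a planted model when $\delta^2d\ge Ck(n_1/n_k)(\ln n)^2$. Here $\delta$ bounds the eigen-gap, $d$ is the minimum expected degree, and $n_1\ge\dots\ge n_k$ are the class sizes. We prove that the method recovers the partition exactly once $\delta^2d\ge C(n_1/n_k)\ln n$. The constant is absolute, and neither the edge sizes nor the number of classes need be bounded. More precisely, we show that performance is governed by $S=\min\{gd,\bar mg^2d\}$, where $g\ge\delta$ is the eigen-gap and $\bar m$ is a harmonic mean of edge sizes. This can exceed $\delta^2d$ by a power of $n$. For boundedly many classes of comparable size, $S\ge C\ln n$ gives exact recovery, and a constrained variant is weakly consistent whenever $S\to\infty$. Lower bounds for every edge size show that no estimator can improve the order of either condition.
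\end{abstract}
\maketitle

\section{Introduction}
Many data sets record interactions among groups, and the groups can be large. In categorical data clustering, for instance, an edge consists of all records that share the value of an attribute. Spectral methods are routinely applied to such hypergraphs, whereas most of their theory treats the edge size as a constant. This paper studies how the edge sizes affect recovery of a planted partition.

\subsection*{Graph partitioning and block models}
For graphs, spectral clustering is well understood. Under the stochastic block model it is \emph{weakly consistent}, meaning that it mislabels $o(n)$ of the $n$ nodes (Lei and Rinaldo, 2015). Entrywise eigenvector analysis shows that it even achieves \emph{exact recovery} at logarithmic degree, without refinement (Abbe et al., 2020; Deng, Ling and Strohmer, 2020).

\subsection*{Hypergraph partitioning}
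Ghoshdastidar and Dukkipati (2017) introduced a planted model for non-uniform hypergraphs, in which the number of classes $k$ and the maximum edge size $M$ may vary with $n$. Their Theorem 4.2 concerns the Laplacian of Zhou et al.\ (2007). It states that for large $n$ and $\delta>0$,
\begin{equation}\label{eq:GD}
d>C\frac{kn_1(\ln n)^2}{\delta^2n_k}\quad\text{implies at most}\quad O\Big(\frac{kn_1\ln n}{\delta^2d}\Big)\ \text{errors},
\end{equation}
with probability $1-O((\ln n)^{-1/4})$.

Much more is now known when $M$ and $k$ are fixed. Dumitriu, Wang and Zhu (2021) obtain weak consistency at any diverging signal-to-noise ratio, with an exponential error rate. Gaudio and Joshi (2022), Wang (2023) and Dumitriu and Wang (2023) obtain exact recovery at sharp thresholds. For uniform hypergraphs of fixed edge size, the convex program of Lee et al.\ (2020) allows $k$ to grow. Stephan and Zhu (2022) and Fernandez et al.\ (2026) reach the Kesten--Stigum bound for the different goal of beating a random guess.

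The result closest to ours is that of Deng, Xu and Ying (2023). They prove exact recovery for spectral clustering of a weighted adjacency matrix, under a condition of the form $\delta^2d\ge C(M)\ln n$. They assume that $M=O(1)$, that $n_1/n_k=O(1)$, and that the population matrix has condition number $O(\sqrt{\ln n})$. They also allow degree corrections and negative eigenvalues, which we do not. To our knowledge, \eqref{eq:GD} has not been improved in its full generality.

\smallskip\noindent{\it Question:} When does spectral partitioning recover the classes if edge sizes are unrestricted, and how does the answer depend on those sizes?

\subsection*{Contributions}
Theorem~\ref{thm:main} gives an exponential bound on the probability that even one node is mislabelled. It needs none of the three assumptions just listed. It removes the factor $k\ln n$ from the hypothesis of \eqref{eq:GD} and replaces the conclusion by exact recovery. For bounded $k$, it also reduces $n_1/n_k$ to its square root and replaces $\delta^2d$ by $S=\min\{gd,\bar mg^2d\}$. Thus, at a given gap and degree, the guarantee improves as the edges grow. Section~\ref{sec:special} has an example of exact recovery with $\delta^2d\to0$.

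Theorem~\ref{thm:sparse} treats sparser hypergraphs. After one constraint is added to the spectral relaxation, we obtain an error bound with no logarithm, again for all $M$. Theorem~\ref{thm:lower} shows that $S$ is the correct quantity up to absolute constants. The term $\bar mg^2d$ has the order of the Kesten--Stigum ratio of a uniform hypergraph, and a similar ratio with two regimes appears for Gaussian mixtures (Giraud and Verzelen, 2019).

The usual leave-one-out argument deletes all edges at a node, which is a large perturbation when the edges are large. We instead merge two nodes of the same class. Given the merged hypergraph, only independent signs remain, as in the random lifts of Bilu and Linial (2006). The resulting residual has rank one, and we treat it in the spirit of Zhang and Zhou (2022). To gain the factor $\bar m$, we show that the eigenvector errors cancel within large edges. For this we resample a few edges at a time, an idea from algorithmic stability (Bousquet and Elisseeff, 2002). The sparse case uses Grothendieck's inequality, following Gu\'edon and Vershynin (2016).

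\subsection*{Organization}
Sections~\ref{sec:alg} and~\ref{sec:model} give the algorithms and the model. Section~\ref{sec:main} states the results and derives the main theorem from four lemmas. Section~\ref{sec:special} covers special cases and lower bounds, and Section~\ref{sec:concl} lists what remains open. The remaining proofs are in the appendices.

\subsection*{Notations}
For a matrix or column vector $Y$ with $n$ rows, $Y_i$ is its $i$th row. For a set $e$ of nodes, $Y_e=|e|^{-1}\sum_{i\in e}Y_i$ is the \emph{average} of the rows in $e$, and $\one_e$ is the indicator vector of $e$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_\Fr$ for the Frobenius norm, and $\|Y\|_\infty=\max_i\|Y_i\|$. For $B\succeq0$, we set $\|Y\|_B^2=\Tr(Y^TBY)$. The relation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. The constants $C$ and $c$ never depend on the model.

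\section{Spectral Hypergraph Partitioning}\label{sec:alg}
Let $(\Vc,\Ec)$ be a hypergraph on $\Vc=\{1,\dots,n\}$, and let $h_e$ be the indicator of $e\in\Ec$. Define
\[
A=\sum_e\frac{h_e}{|e|}\one_e\one_e^T,\qquad D=\sum_eh_e\diag(\one_e),\qquad L=I-D^{-1/2}AD^{-1/2}.
\]
We shall often use
\[
(AY)_i=\sum_{e\ni i}h_eY_e,\qquad \|Y\|_A^2=\sum_eh_e|e|\,\|Y_e\|^2\le\|Y\|_D^2 .
\]

\begin{algo}\label{alg:1}\leavevmode
\begin{enumerate}
\item Compute $X\in\R^{n\times k}$, whose columns are orthonormal eigenvectors for the $k$ smallest eigenvalues of $L$.
\item Scale the non-zero rows of $X$ to unit length, obtaining $\overline X$.
\item Run Lloyd's $k$-means iteration on the rows of $\overline X$, with farthest-first seeds (Gonzalez, 1985). The first seed is any row, and each later seed is a row farthest from those already chosen.
\end{enumerate}
\end{algo}

This is the algorithm of Ghoshdastidar and Dukkipati (2017), except that they use a randomized approximate $k$-means routine. A routine is \emph{$\gamma$-approximate} if the matrix $Y$ of assigned centres minimizes $\|\overline X-Y\|_\Fr$ up to a factor $\gamma$ among matrices with at most $k$ distinct rows. Polynomial time routines with an absolute constant $\gamma$ exist (Kanungo et al., 2004), and we fix such a $\gamma$. A remark in Section~\ref{sec:proof} covers these routines as well.

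Step 1 is not defined when some nodes are isolated. For sparse hypergraphs we write it as a convex program, as in Vu et al.\ (2013), and cap the diagonal.

\begin{algo}\label{alg:2} Fix $\tau>0$.
\begin{enumerate}
\item Maximize $\Tr(A\Phi)$ over $\Phi\succeq0$ subject to $D^{1/2}\Phi D^{1/2}\preceq I$, $\Tr(D\Phi)=k$ and $\Phi_{ii}\le\tau$ for all $i$.
\item Let $X$ hold the top $k$ orthonormal eigenvectors of $D^{1/2}\Phi D^{1/2}$, and form $\overline X$ as above.
\item Run a $\gamma$-approximate $k$-means routine on the rows of $\overline X$.
\end{enumerate}
\end{algo}
If a step of either algorithm is undefined, the output is arbitrary.

\section{Planted Partition in Random Hypergraphs}\label{sec:model}
\subsection{The model}
A map $\psi:\Vc\to\{1,\dots,k\}$, with $k\ge2$, defines classes $\Vc_1,\dots,\Vc_k$ of sizes $n_1\ge\dots\ge n_k\ge2$. Let $Z\in\{0,1\}^{n\times k}$ be its assignment matrix, and put $\rho=n_1/n_k$. The \emph{type} of a set $e$ is the vector $(|e\cap\Vc_a|)_{a\le k}$.

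For $|e|\ge2$, the $h_e$ are independent Bernoulli$(p_e)$ variables, where $p_e$ depends only on the type of $e$. This is the model of Ghoshdastidar and Dukkipati (2017) with any range $M\le n$. The error $\err$ of an output $\psi'$ is the number of nodes where $\psi$ and $\psi'$ differ, minimized over relabellings of the classes.

\subsection{The population Laplacian}
Let $\Ac=\E A$ and $\Dc=\E D$. Write $d_a$ for the expected degree in class $a$ and $v_a=n_ad_a$ for its expected volume. Put $d=\min_ad_a$ and $v=\min_av_a$, and assume $d>0$. By symmetry,
\[
\Ac=ZGZ^T-J,
\]
where $G_{\psi_i\psi_j}=\Ac_{ij}\ge0$ for $i\ne j$, and $J$ is diagonal and constant on classes.

The projection $\Pi=Z(Z^TZ)^{-1}Z^T$ averages over classes and commutes with $\Ac$ and $\Dc$. Call $Y$ \emph{flat} if $\Pi Y=Y$, and \emph{centred} if $\Pi Y=0$. With $f$ ranging over non-zero vectors, define
\[
\lambda=\min_{f\text{ flat}}\frac{\|f\|_\Ac^2}{\|f\|_\Dc^2},\qquad
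\mu=\max_{f\text{ centred}}\frac{\|f\|_\Ac^2}{\|f\|_\Dc^2},\qquad g=\lambda-\mu .
\]
If $g>0$, the $k$ lowest eigenvectors of $I-\Dc^{-1/2}\Ac\Dc^{-1/2}$ span the flat vectors, and $g$ is the gap to the next eigenvalue. The quantity in \eqref{eq:GD} is
\[
\delta=\lambda_{\min}(G)\min_a\frac{n_a}{d_a}-\max_{i,j}\Big|\frac{J_{ii}}{\Dc_{ii}}-\frac{J_{jj}}{\Dc_{jj}}\Big| .
\]

\section{Consistency of Spectral Hypergraph Partitioning}\label{sec:main}
\subsection{The main result}
Since $\Ac_{ii}=\sum_{e\ni i}p_e/|e|$, the ratio $\Dc_{ii}/\Ac_{ii}$ is the harmonic mean size of the edges at $i$. For $g>0$, define
\[
\bar m=\min_i\frac{\Dc_{ii}}{\Ac_{ii}},\qquad \nu=\max\Big\{g,\frac1{\bar m}\Big\},\qquad
S=\frac{g^2d}{\nu}=\min\{gd,\ \bar mg^2d\}.
\]
One more parameter measures asymmetry among the classes. Let $\Sigma_a=\sum_ep_e|e\cap\Vc_a|Z_e^TZ_e$ and $\Sigma=\sum_a\Sigma_a=Z^T\Ac Z$, which is invertible when $g>0$. Set
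\[
\kappa_a=\Tr(\Sigma^{-1}\Sigma_a),\qquad \kappa=\min\Big\{\max_a\kappa_a,\ \frac\rho\nu\Big\}.
\]

\begin{lemma}\label{lem:pop}
If $\delta>0$, then $g\ge\delta$. If $g>0$, then $\mu\le1/\bar m\le\nu\le1$, $g\le\lambda\le2\nu$ and $1\le\kappa\le k$. Moreover, $\kappa=1$ if the classes have equal sizes and the edge probabilities are invariant under a transitive group of relabellings.
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every planted model with $g>0$, the output of Algorithm~\ref{alg:1} satisfies
\[
\P\big(\err>0\big)\le n\exp\Big(-\frac{c\,\min\{gd,\ \bar mg^2d\}}{\kappa+\sqrt{\kappa\rho}}\Big).
\]
\end{theorem}

Thus $S\ge C(k+\sqrt{k\rho})\ln n$ always gives exact recovery with probability at least $1-n^{-2}$. In symmetric models, $S\ge C\ln n$ suffices for any $k$. Also $\kappa+\sqrt{\kappa\rho}\le2\rho/\nu$, so the bound is at most $n\exp(-cg^2d/(2\rho))$. This gives a direct comparison with \eqref{eq:GD}.

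\begin{corollary}\label{cor:GD}
There is an absolute constant $C$ such that, if $\delta>0$ and
\[
d\ge C\frac{n_1\ln n}{\delta^2n_k},
\]
then Algorithm~\ref{alg:1} has $\err=0$ with probability at least $1-n^{-2}$.
\end{corollary}

Below the logarithmic scale we have the following result, proved in Appendix~\ref{app:sparse}.

\begin{theorem}\label{thm:sparse}
There is an absolute constant $C$ with the following property. Let $g>0$, $\xi\in(0,1)$ and $\tau\ge2/(n_kd)$. If $S\ge C\rho\,\tau nd/\xi$, then with probability at least $1-\xi$ the output of Algorithm~\ref{alg:2} satisfies
\[
\err\le C\,\frac{n_1\,\tau nd}{\xi S}.
\]
\end{theorem}

Suppose that $\rho=O(1)$ and that $\tau$ is within a constant factor of its least allowed value. Then the condition is $S\ge C'k/\xi$ and the error is $O(n/(\xi S))$. In particular, Algorithm~\ref{alg:2} is weakly consistent whenever $S/k\to\infty$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
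Let $r$ be any number with
\begin{equation}\label{eq:r}
\ln n\le r\le\frac{cS}{\kappa+\sqrt{\kappa\rho}} .
\end{equation}
If there is none, the theorem is trivial. Otherwise it suffices to show that the failure probability is at most $e^{-r}$. Put $\eps=\sqrt{r/S}$ and $\eps_a=\eps\sqrt{d/d_a}$. Then $\eps_a\le\eps\le\sqrt c$, and
\begin{equation}\label{eq:eps}
\frac{r\nu}{g^2d_a}=\eps_a^2,\qquad \frac r{gd_a}\le\eps_a^2,\qquad r\le\nu d,\qquad \eps_a\sqrt{\frac{v_a}v}\le\eps\sqrt\rho .
\end{equation}

We say that a bound holds \emph{with high probability} (w.h.p.) if, for any prescribed constant $K$, it holds with probability at least $1-e^{-Kr}$, with an implied constant depending only on $K$. Since $n\le e^r$, union bounds over polynomially many events preserve this property. Only finitely many values of $K$ are used. Implied constants do not depend on $c$, which is chosen last and small.

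Let $F=D^{-1/2}X$, so that $F^TDF=I$ and $AF=DF\Lambda$ with $\Lambda$ diagonal. Normalizing the rows of $F$ also gives $\overline X$. Eigenvectors are always selected by a fixed measurable rule, and are set to zero when undefined. Write
\[
U=F-\Pi F,\qquad \omega_i^2=\sum_{e\ni i}h_e\|U_e\|^2 .
\]
The proof has four parts.
\begin{enumerate}
\item The matrix $A$ concentrates in a relative sense, which preserves a gap as small as $g$.
\item The class averages of $F$ are nearly orthogonal.
\item The difference between two rows of $F$ in one class is controlled by the $\omega_i$.
\item The $\omega_i$ are controlled by $\|U\|_\infty$, with a gain of $\sqrt\nu$ over the trivial bound.
\end{enumerate}

\begin{lemma}\label{lem:dev}
Let $\Kc=\Ac+\nu\Dc$. There is $\eta\lesssim\eps g/\nu$ such that w.h.p., for all $a$, all $i\in\Vc_a$ and all $x,y\in\R^n$,
\begin{equation}\label{eq:dev}
|D_{ii}-d_a|\lesssim\sqrt{rd_a},\quad |D_{ii}-d_a|\le\eta d_a,\quad |x^T(A-\Ac)y|\le\eta\|x\|_\Kc\|y\|_\Kc .
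\end{equation}
\end{lemma}

Call the hypergraph \emph{typical} if \eqref{eq:dev} holds. Let $t=\mu+g/2$ be the middle of the gap.

\begin{lemma}\label{lem:space}
For a typical hypergraph,
\begin{align}
\|f\|_A^2&\ge(t+g/4)\|f\|_D^2\quad\text{and}\quad\|f\|_\Ac^2\le2\|f\|_A^2&&\text{for flat }f,\label{eq:flat}\\
\|f\|_A^2&\le t\|f\|_D^2&&\text{for centred }f.\label{eq:cent}
\end{align}
Moreover, there is an orthogonal $Q\in\R^{k\times k}$ such that, for all $a$ and $i\in\Vc_a$,
\begin{equation}\label{eq:Q}
\|\Dc^{1/2}F-Z(Z^TZ)^{-1/2}Q\|\lesssim\eps,\qquad \|\sqrt{v_a}(\Pi F)_i-Q_a\|\lesssim\eps .
\end{equation}
\end{lemma}

The next two lemmas are the core of the argument. The first is proved by merging nodes and the second by resampling edges. Put
\[
\beta_a^2=\frac{\nu\kappa d_a}{n_ad}+\frac rv .
\]

\begin{lemma}\label{lem:merge}
W.h.p., for all $a$ and all $i,j\in\Vc_a$,
\[
\|F_i-F_j\|\lesssim\frac{\sqrt r}{gd_a}(\beta_a+\omega_i+\omega_j)+\eps\|F_i\| .
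\]
\end{lemma}

\begin{lemma}\label{lem:resample}
W.h.p., for all $a$ and all $i\in\Vc_a$,
\[
\omega_i\lesssim\beta_a+\sqrt{\nu d_a}\,\big(\|U\|_\infty+\eps/\sqrt v\big).
\]
\end{lemma}

We now combine the lemmas. For $i\in\Vc_a$, the row $U_i$ is the average of $F_i-F_j$ over $j\in\Vc_a$. By \eqref{eq:Q}, $\|F_i\|\lesssim v_a^{-1/2}+\|U_i\|$. By \eqref{eq:eps},
\[
\frac{\sqrt r\,\beta_a}{gd_a}\le\eps\sqrt{\frac\kappa{v_a}}+\frac{\eps_a^2}{\sqrt v},\qquad \frac{\sqrt r\sqrt{\nu d_a}}{gd_a}=\eps_a .
\]
After absorbing the term $\eps\|U_i\|$, Lemmas~\ref{lem:merge} and~\ref{lem:resample} give
\[
\|U_i\|\lesssim\eps\sqrt{\kappa/v_a}+\eps_a\big(\|U\|_\infty+\eps/\sqrt v\big).
\]
Maximizing over $i$ shows that $\|U\|_\infty\lesssim\eps\sqrt{\kappa/v}$. Substituting this back and using \eqref{eq:r}, \eqref{eq:eps} and \eqref{eq:Q}, we obtain
\[
\|\sqrt{v_a}F_i-Q_a\|\lesssim\eps\sqrt\kappa+\eps^2\sqrt{\kappa\rho}\le2\sqrt c .
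\]
Since
\begin{equation}\label{eq:unit}
\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\| ,
\end{equation}
a small $c$ ensures $\|\overline X_i-Q_{\psi_i}\|\le1/10$ for every $i$. The rows of $Q$ are at mutual distance $\sqrt2$. Hence farthest-first seeding picks one row from each class, the first assignment is the planted partition, and Lloyd's iteration leaves it unchanged. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
Suppose that Step 3 uses a $\gamma$-approximate routine and assigns each row to its nearest centre. Then the theorem holds with $k\rho$ in place of $\kappa+\sqrt{\kappa\rho}$, which still covers the hypothesis of \eqref{eq:GD}. Indeed, take $r=c'S/(k\rho)$ with $c'$ small. By \eqref{eq:Q} and \eqref{eq:unit}, the matrix $Y$ of assigned centres satisfies $\|Y-ZQ\|_\Fr^2\lesssim kn_1\eps^2=c'n_k$. So each $Q_a$ has a centre within distance $1/10$, and the assignment is exact.
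\end{remark}

\section{Consistency for Special Cases}\label{sec:special}
\subsection{Balanced partitions}
Let all classes have size $n/k$. A set of size $m$ is an edge with probability $p^{(m)}+q^{(m)}$ if it lies inside a class, and with probability $q^{(m)}$ otherwise. These non-negative numbers may depend on $n$ in any way. The excess degree within a class is
\[
d_*=\sum_{m\ge2}p^{(m)}\binom{n/k-1}{m-1}.
\]

\begin{corollary}\label{cor:bal}
There is an absolute constant $C$ such that, for all $k$ and $M$, Algorithm~\ref{alg:1} recovers the partition exactly with probability at least $1-n^{-2}$ if
\[
d_*\ge C\Big(\ln n+\sqrt{\frac{\E|\Ec|\,\ln n}{n}}\Big).
\]
\end{corollary}

\noindent{\it Example 1.} Take an $m$-uniform model with $p^{(m)}=\alpha p$ and $q^{(m)}=\alpha q$, where $m$ and $p,q>0$ are fixed and $k\le n/m$. The condition becomes $\alpha n^{m-1}\ge C_{m,p,q}\,k^{2m-2}\ln n$. Deng, Xu and Ying (2023) obtain this order for $k=O((\ln n)^{1/(2m-2)})$. The bound \eqref{eq:GD} requires $k^{2m-1}(\ln n)^2$ for weak consistency.

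\smallskip\noindent{\it Example 2.} Let $k=2$, and let all edges have size $m=\lfloor\sqrt n\rfloor$. Take $d=m\ln n$, so that $\E|\Ec|=n\ln n$, and take $d_*=2C\ln n$. Then recovery is exact, although $\delta^2d=O(n^{-1/2}\ln n)$ tends to zero.

\subsection{Lower bounds for every edge size}
Fix $m\ge2$ and $\theta\in(0,1]$. Take two classes of size $n/2$ and edges of size $m$, with
\[
p_e=\alpha\cosh(\theta s_e),\qquad s_e=|e\cap\Vc_1|-|e\cap\Vc_2| .
\]
Here $\alpha$ is chosen to give any prescribed expected degree $d=o(n)$.

\begin{theorem}\label{thm:lower}
In this model $\bar m=m$ and $g\to(1-1/m)\tanh^2\theta$ as $n\to\infty$. There is a constant $C$, independent of $m$, $\theta$ and $d$, such that for all large even $n$ every estimator $\psi'$ satisfies
\[
\max_\psi\E\,\err\ge\frac n{20}e^{-CS},\qquad
\max_\psi\P\big(\err>0\big)\ge1-\frac{CS+\ln2}{\ln\lfloor n/4\rfloor}.
\]
The maxima are over balanced partitions.
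\end{theorem}

Here $\kappa=\rho=1$. So exact recovery is possible for $S\ge C\ln n$ and impossible for $S\le c\ln n$, while weak consistency is possible if and only if $S\to\infty$. Varying $m$ and $\theta$ covers both terms in the definition of $S$.

\section{Conclusion}\label{sec:concl}
The normalized hypergraph Laplacian recovers a planted partition exactly, without refinement, under a condition whose constant does not depend on the edge sizes. These sizes enter the signal-to-noise ratio through their harmonic mean.

\subsection*{Note on optimality}
Theorem~\ref{thm:lower} shows that the dependence on $g$, $d$ and $\bar m$ cannot be improved over the class of planted models. It does not say that Algorithm~\ref{alg:1} is optimal in each individual model. We have not identified sharp constants, which are known for fixed $M$ and $k$, and we do not claim that the factor $\kappa+\sqrt{\kappa\rho}$ is necessary.

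\subsection*{Extensions}
Theorem~\ref{thm:sparse} needs a lower bound on $n_kd$ as input, and its error decays like $1/S$. For fixed $M$ and $k$, the exponential rates cited in the introduction are better.

\smallskip\noindent{\it Question:} Can an efficient algorithm attain error $ne^{-cS}$ for $1\ll S\ll\ln n$, with $c$ independent of the edge sizes?

\appendix
\section{Standard Inequalities}\label{app:tools}
\begin{enumerate}
\item[(T1)] (Tropp, 2012, Theorem 1.6.) Let $Y_l$ be independent mean zero $n'\times n''$ matrices with $\|Y_l\|\le b$. Suppose that $\sum\E Y_lY_l^T$ and $\sum\E Y_l^TY_l$ have norm at most $\sigma^2$. Then $\|\sum Y_l\|\lesssim\sigma\sqrt u+bu$ with probability at least $1-(n'+n'')e^{-u}$. For vectors one may take $\sigma^2=\sum\E\|Y_l\|^2$.
\item[(T2)] (Pinelis, 1994, Theorem 3.5.) Let a martingale in Euclidean space start at zero, with increments of norm at most $b_1,b_2,\dots$. Its norm exceeds $u$ with probability at most $2\exp(-u^2/(2\sum b_l^2))$.
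\item[(T3)] (Hoeffding, 1963, Theorem 4.) The expectation of a convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement.
\item[(T4)] (Boucheron et al., 2013, Theorem 2.10.) Let independent real variables satisfy $\sum\E|Y_l|^q\le\frac12q!\,\sigma^2b^{q-2}$ for all integers $q\ge2$. Then $|\sum(Y_l-\E Y_l)|\le\sigma\sqrt{2u}+bu$ with probability at least $1-2e^{-u}$.
\item[(T5)] (Grothendieck; see Gu\'edon and Vershynin, 2016.) For a real matrix $B$ and vectors $u_i$ of norm at most one, $\sum B_{ij}\langle u_i,u_j\rangle\le2\max_{x,y\in\{\pm1\}^n}x^TBy$.
\end{enumerate}

\section{Proofs for Lemmas in Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:pop}}
On centred vectors $\Ac$ acts as $-J$. Hence $\mu=\max_i(-J_{ii}/\Dc_{ii})$, which is at most $1/\bar m$ because $-J_{ii}\le\Ac_{ii}$. From $0\preceq\Ac\preceq\Dc$ we get $\mu\ge0$ and $\lambda\le1$. Thus $\nu\le1$ and $g\le\lambda=g+\mu\le2\nu$.

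If $\delta>0$, then $\lambda_{\min}(G)>0$. For $f=Zx$,
\[
f^TZGZ^Tf\ge\lambda_{\min}(G)\sum_an_a^2x_a^2\ge\lambda_{\min}(G)\min_a\frac{n_a}{d_a}\,\|f\|_\Dc^2 .
\]
Also $f^TJf\le\max_i(J_{ii}/\Dc_{ii})\|f\|_\Dc^2$, and so $g\ge\delta$. This comparison is due to Ghoshdastidar and Dukkipati (2017).

The $\kappa_a$ are non-negative and sum to $k$, and $\rho/\nu\ge1$. So $1\le\kappa\le k$. A relabelling that preserves the model fixes $\Sigma$ and permutes the $\Sigma_a$ by conjugation. If such relabellings act transitively, all $\kappa_a$ are therefore equal to $1$.

\subsection{Proof of Lemma~\ref{lem:dev}}
Let $y_e=|e|^{-1/2}\Kc^{-1/2}\one_e$. Then $\|y_e\|^2\le1/(\nu d)$ and $\sum p_ey_ey_e^T\preceq I$. Apply (T1) with $b=\sigma^2=1/(\nu d)$ to
\[
\Kc^{-1/2}(A-\Ac)\Kc^{-1/2}=\sum_e(h_e-p_e)y_ey_e^T .
\]
Since $r\le\nu d$, the norm is w.h.p.\ $\lesssim\sqrt{r/(\nu d)}=\eps g/\nu$. The scalar case of (T1) gives $|D_{ii}-d_a|\lesssim\sqrt{rd_a}\le d_a\eps g/\nu$.

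\subsection{Proof of Lemma~\ref{lem:space}}
Recall that $\eta\nu\lesssim\eps g$ and $g\le\lambda\le2\nu$. For flat $f$ we have $\|f\|_\Kc^2\le(3\nu/\lambda)\|f\|_\Ac^2$, so
\[
\|f\|_A^2\ge\Big(1-\frac{3\eta\nu}\lambda\Big)\|f\|_\Ac^2\ge\frac{\lambda-3\eta\nu}{1+\eta}\|f\|_D^2\ge(\lambda-5\eta\nu)\|f\|_D^2 .
\]
For centred $f$ we have $\|f\|_\Kc^2\le2\nu\|f\|_\Dc^2$, so
\[
\|f\|_A^2\le\frac{\mu+2\eta\nu}{1-\eta}\|f\|_D^2\le(\mu+6\eta\nu)\|f\|_D^2 .
\]
This proves \eqref{eq:flat} and \eqref{eq:cent}. By the Courant--Fischer theorem, the entries of $\Lambda$ are at least $t+g/4=\lambda-g/4$, and all other eigenvalues of $I-L$ are at most $t$.

Let $s=\|\Dc^{1/2}U\|$. Choose a unit vector $x$ and a centred $y$ with $\|y\|_\Dc=1$ such that $s=y^T\Dc Ux=y^T\Dc Fx$. Put $f=F\Lambda^{-1}x$. Since $DFx=Af$,
\[
s=y^T(\Dc-D)Fx+y^T(A-\Ac)f+y^T\Ac U\Lambda^{-1}x .
\]
The first term is $\lesssim\eta\le2\eta\nu/\lambda$. By \eqref{eq:dev}, $\|f\|_\Kc^2\lesssim\|f\|_A^2+\nu\|f\|_D^2\lesssim\nu/\lambda^2$, so the second term is also $\lesssim\eta\nu/\lambda$. The third is at most $\mu s/(\lambda-g/4)\le(1-\frac{3g}{4\lambda})s$. Therefore $s\lesssim\eta\nu/g\lesssim\eps$.

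Write $\Dc^{1/2}\Pi F=Z(Z^TZ)^{-1/2}Q^0$. The $a$th row of $Q^0$ is $\sqrt{v_a}(\Pi F)_i$ for $i\in\Vc_a$. The matrix $(Q^0)^TQ^0=F^T\Dc F-U^T\Dc U$ is within $O(\eps)$ of $I$. So the orthogonal polar factor $Q$ of $Q^0$ satisfies $\|Q^0-Q\|\lesssim\eps$, and \eqref{eq:Q} follows.

\subsection{Auxiliary bounds}
Let $W=\sqrt\lambda\,Z\Sigma^{-1/2}$. Its columns form a deterministic basis of the flat vectors, with $W^T\Ac W=\lambda I$. Hence $W^T\Dc W\preceq I$ and $\|W\|_\infty^2\le1/v$. For $i\in\Vc_a$, symmetry within the class gives
\[
\sum_{e\ni i}p_e\|W_e\|^2=\frac1{n_a}\sum_ep_e|e\cap\Vc_a|\,\|W_e\|^2=\frac{\lambda\kappa_a}{n_a}.
\]
This sum is also at most $d_a/v\le\rho d_a/(n_ad)$. Whichever term attains the minimum in $\kappa$, the sum is thus at most $2\beta_a^2$. Apply (T1) to $\sum_{e\ni i}h_e\|W_e\|^2$ and to $(AW)_i=\sum_{e\ni i}h_eW_e$, whose mean is constant on classes. Since $r/v\le\beta_a^2$, w.h.p., for all $i,j\in\Vc_a$,
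\begin{equation}\label{eq:W}
\sum_{e\ni i}(h_e+p_e)\|W_e\|^2\lesssim\beta_a^2,\qquad \|(AW)_i-(AW)_j\|\lesssim\sqrt r\,\beta_a .
\end{equation}

For a typical hypergraph, $D$ and $\Dc$ agree up to a factor $2$. By \eqref{eq:cent}, every $Y$ then satisfies
\begin{equation}\label{eq:proj}
\|Y-\Pi Y\|_A^2\le t\|Y-\Pi Y\|_D^2\lesssim\lambda\|Y\|_D^2 .
\end{equation}

\begin{lemma}\label{lem:aux}
Let the hypergraph be typical. Let $\wt F\in\R^{n\times k}$, let $\wt\Lambda$ be diagonal with entries at least $t+g/4$, and put $\wt T=(\wt\Lambda-tI)^{-1}$.
\begin{enumerate}
\item[(i)] We have $\|\wt T\|\le4/g$ and $\|\wt\Lambda\wt T\|\le5\lambda/g$.
\item[(ii)] Write $\wt F=F\Theta+\Delta$ with $\Theta=F^TD\wt F$, and let $R=A\wt F-D\wt F\wt\Lambda$. Then $\|\Delta\|_D\le\|D^{-1/2}R\wt T\|_\Fr$.
\item[(iii)] If $\wt F^TD\wt F=I$ and $\wt F^TA\wt F=\wt\Lambda$, then $\Pi\wt F\wt T=W\Gamma$ with $\|\Gamma\|\lesssim1/g$.
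\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $\wt\Lambda\wt T=I+t\wt T$. Part (ii) is the residual form of the Davis--Kahan bound. Expand the $l$th column of $D^{1/2}\wt F$ in the eigenbasis of $I-L$. The matrix $D^{1/2}\Delta$ keeps the coefficients with eigenvalue at most $t$. In $D^{-1/2}R$, each of these is multiplied by a number of modulus at least $\wt\Lambda_{ll}-t$.

For (iii), let $x$ be a unit vector and $f=\wt F\wt Tx$. By (i), $\|f\|_D^2\lesssim1/g^2$ and $\|f\|_A^2\lesssim\lambda/g^2$. Then \eqref{eq:flat} and \eqref{eq:proj} give $\lambda\|\Gamma x\|^2=\|\Pi f\|_\Ac^2\le2\|\Pi f\|_A^2\lesssim\lambda/g^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:merge}}
Fix distinct $i,j\in\Vc_a$, and let $w=\one_{\{i\}}-\one_{\{j\}}$. Let $\mathcal G$ be the $\sigma$-field generated by the $h_e$ for which $e$ contains both or neither of $i,j$, and by the sums $h_{s\cup\{i\}}+h_{s\cup\{j\}}$ for non-empty $s\subset\Vc\setminus\{i,j\}$. The two terms of each sum are independent and identically distributed. Given $\mathcal G$, the differences $h_{s\cup\{i\}}-h_{s\cup\{j\}}$ are therefore independent uniform signs where the sum is $1$, and zero elsewhere.

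The restrictions of the quadratic forms $A$ and $D$ to $w^\perp=\{f:f_i=f_j\}$ are $\mathcal G$-measurable. Let $\wt F$ hold the top $k$ generalized eigenvectors of these restrictions, with $\wt F^TD\wt F=I$ and $\wt F^TA\wt F=\wt\Lambda$. Then $\wt U=\wt F-\Pi\wt F$ is $\mathcal G$-measurable, and $\wt U_i=\wt U_j$. Hence
\[
w^TA\wt U=\sum_s\big(h_{s\cup\{i\}}-h_{s\cup\{j\}}\big)\wt U_{s\cup\{i\}} .
\]
By (T2), applied conditionally on $\mathcal G$, w.h.p.
\begin{equation}\label{eq:signs}
\|w^TA\wt U\|^2\lesssim r\sum_{e\ni i}h_e\|\wt U_e\|^2+r\sum_{e\ni j}h_e\|\wt U_e\|^2 .
\end{equation}

The rest is deterministic. Assume \eqref{eq:dev}, \eqref{eq:W} and \eqref{eq:signs}. Since $w^\perp$ contains all flat vectors, \eqref{eq:flat} shows that the entries of $\wt\Lambda$ are at least $t+g/4$. Use the notation of Lemma~\ref{lem:aux}, and put $\zeta=\|\Delta\|_D$. Note that $\|\Theta\|\le1$.

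The columns of $R$ are orthogonal to $w^\perp$, so $R=\frac12ww^TR$. As $\|D^{-1/2}w\|\lesssim d_a^{-1/2}$, Lemma~\ref{lem:aux} gives
\[
\sqrt{d_a}\,\zeta\lesssim\|w^TR\wt T\|
=\big\|w^TAW\Gamma+w^TA\wt U\wt T-(D_{ii}-D_{jj})\wt F_i\wt\Lambda\wt T\big\| .
\]
The first term has norm $\lesssim\sqrt r\beta_a/g$, by \eqref{eq:W}. For the second, insert $\wt U=U\Theta+(I-\Pi)\Delta$ in \eqref{eq:signs} and use \eqref{eq:proj}. This gives
\[
\|w^TA\wt U\|\lesssim\sqrt r\,(\omega_i+\omega_j+\sqrt\nu\,\zeta).
\]
For the third, $|D_{ii}-D_{jj}|\lesssim\sqrt{rd_a}$ and $\|\wt F_i\|\lesssim\|F_i\|+\zeta/\sqrt{d_a}$. Altogether, since $\lambda\le2\sqrt\nu$,
\[
\sqrt{d_a}\,\zeta\lesssim\frac{\sqrt r}g(\beta_a+\omega_i+\omega_j)+\frac{\sqrt{r\nu}}g\big(\zeta+\sqrt{d_a}\,\|F_i\|\big).
\]
Here $\sqrt{r\nu}/g\le\eps\sqrt{d_a}$, so the term in $\zeta$ can be absorbed. Thus $\zeta/\sqrt{d_a}$ obeys the bound claimed for $\|F_i-F_j\|$.

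Finally, $\wt X=D^{1/2}\wt F$ has orthonormal columns, and $w^TD^{-1/2}\wt X=0$. Therefore
\[
F_i-F_j=w^TD^{-1/2}(I-\wt X\wt X^T)X,\qquad \|(I-\wt X\wt X^T)X\|_\Fr^2=k-\|\Theta\|_\Fr^2=\zeta^2 .
\]
So $\|F_i-F_j\|\lesssim\zeta/\sqrt{d_a}$. A union bound over pairs completes the proof.

\subsection{Proof of Lemma~\ref{lem:resample}}
Fix $i\in\Vc_a$.

\smallskip\noindent{\it Step 1: an independent edge.}
Let $Y\neq0$ be a fixed centred matrix. Let $e$ be uniform among the sets of a given type that contain $i$. Its other nodes are drawn without replacement from each $\Vc_b\setminus\{i\}$. The mean of $\sum_{l\in e}Y_l$ is $\frac{n_a-|e\cap\Vc_a|}{n_a-1}Y_i$, of norm at most $\|Y\|_\infty$.

Reveal the nodes one at a time. Each increment of the Doob martingale is a number in $[0,1]$ times the difference between the row drawn and the mean of the rows available. Its norm is at most $2\|Y\|_\infty$. By (T2), there is an absolute $c_0>0$ with
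\begin{equation}\label{eq:subg}
\E\exp\big(c_0|e|\,\|Y_e\|^2/\|Y\|_\infty^2\big)\le2 .
\end{equation}
Summing over types shows that every centred $Y$ satisfies
\begin{equation}\label{eq:second}
\sum_{e\ni i}p_e\|Y_e\|^2\lesssim\Ac_{ii}\|Y\|_\infty^2\le\nu d_a\|Y\|_\infty^2 .
\end{equation}

\smallskip\noindent{\it Step 2: resampling.}
Fix $m\in\{2,4,8,\dots\}$ with $m\le n$, and put
\[
\Cc=\{e\ni i:m\le|e|<2m\},\qquad d_\Cc=\sum_{e\in\Cc}p_e,\qquad \pi=\frac r{r+d_\Cc}.
\]
Mark each member of $\Cc$ independently with probability $\pi$. Obtain $h'$ from $h$ by replacing $h_e$ with an independent copy for each marked $e$. Primes denote quantities computed from $h'$. Let $E$ and $E'$ be the collections of marked sets present in $h$ and in $h'$, respectively.

Given the marks and the marked $h_e$, the law of $h'$ is the unconditional law of $h$. So $h'$ has that law and is independent of $E$. Each of $E,E'$ includes the members of $\Cc$ independently with probabilities $\pi p_e$, which sum to at most $r$. Hence w.h.p.\ $|E|+|E'|\lesssim r$, and both hypergraphs are typical.

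Let $Y$ be the centred matrix that minimizes $\|Y\|_\infty^2+\|U'-Y\|_\Fr^2$. It is a function of $h'$. If $Y\ne0$, then \eqref{eq:subg} and $1+x\le e^x$ give
\[
\E\Big[\exp\Big(c_0\sum_{e\in E}|e|\,\|Y_e\|^2/\|Y\|_\infty^2\Big)\Bigm|h'\Big]\le e^{\pi d_\Cc}\le e^r .
\]
So w.h.p.
\begin{equation}\label{eq:Y}
\sum_{e\in E}\|Y_e\|^2\lesssim\frac rm\|Y\|_\infty^2 .
\end{equation}

\smallskip\noindent{\it Step 3: comparing the two hypergraphs.}
Assume the events of Step 2. Let $T=(\Lambda-tI)^{-1}$ and $u_e=\|F_eT\|+\|F\Lambda T\|_\infty$, which depend only on $h$. Apply Lemma~\ref{lem:aux}(ii) to the hypergraph $h'$, with $\wt F=F$ and $\wt\Lambda=\Lambda$. Then $F=F'\Theta+\Delta$, and
\[
R=A'F-D'F\Lambda=\sum_e(h'_e-h_e)\big(\one_eF_e-\diag(\one_e)F\Lambda\big).
\]
The term for $e$ in $RT$ has Frobenius norm at most $\sqrt{|e|}\,u_e$, and it vanishes unless $e\in E\cup E'$. By Cauchy--Schwarz,
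\[
\|\Delta\|_\Fr^2\lesssim\frac{\|RT\|_\Fr^2}{d^2}\lesssim\frac{mr}{d^2}\sum_{e\in E\cup E'}u_e^2 .
\]
By \eqref{eq:dev} and \eqref{eq:Q}, $\Theta=F'^TD'F$ is within $O(\eps)$ of the orthogonal matrix $Q'^TQ$. So $\|\Theta\|,\|\Theta^{-1}\|\le2$. We have $U=U'\Theta+(I-\Pi)\Delta$. Comparing $Y$ with the candidate $U\Theta^{-1}$ gives
\[
\|Y\|_\infty^2+\|U'-Y\|_\Fr^2\le4\|U\|_\infty^2+4\|\Delta\|_\Fr^2 .
\]
It follows that $\|U-Y\Theta\|_\Fr^2\lesssim\|U\|_\infty^2+\|\Delta\|_\Fr^2$. For $e\in\Cc$, we have $\|(U-Y\Theta)_e\|^2\le\|U-Y\Theta\|_\Fr^2/m$. Together with \eqref{eq:Y} and $|E|\lesssim r$, this shows that w.h.p.
\begin{equation}\label{eq:sample}
\sum_{e\in E}\|U_e\|^2\lesssim\frac rm\|U\|_\infty^2+\frac{r^2}{d^2}\sum_{e\in E\cup E'}u_e^2 .
\end{equation}

\smallskip\noindent{\it Step 4: averaging over the resampling.}
Let $\mathcal B$ be the event that $h$ is not typical or \eqref{eq:sample} fails, so that $\P(\mathcal B)\le e^{-Kr}$. Since $\E|E|^2\le2r^2$, we have $\E[|E|\one_{\mathcal B}]\le2re^{-Kr/2}$. As $K$ is arbitrary, Markov's inequality shows that $\E[|E|\one_{\mathcal B}\mid h]\le r/n\le r/m$ w.h.p.

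On $\mathcal B$, the left side of \eqref{eq:sample} is at most $|E|\,\|U\|_\infty^2$. Take expectations given a typical $h$ and divide by $\pi$. We find that w.h.p.
\[
\sum_{e\in\Cc}h_e\|U_e\|^2\lesssim\frac{r+d_\Cc}m\|U\|_\infty^2+\frac{r^2}{d^2}\sum_{e\in\Cc}(h_e+p_e)u_e^2 .
\]
Now sum over $m$, using $\sum_m(r+d_\Cc)/m\le r+2\Ac_{ii}\le3\nu d_a$. Lemma~\ref{lem:aux}(i) and (iii), applied to $h$ with $\wt F=F$, give $gu_e\lesssim\|W_e\|+\|U_e\|+\nu\|F\|_\infty$. By \eqref{eq:eps}, \eqref{eq:W} and \eqref{eq:second},
\[
\omega_i^2\lesssim\nu d_a\|U\|_\infty^2+\eps^4\big(\beta_a^2+\omega_i^2+\nu^2d_a\|F\|_\infty^2\big).
\]
Absorb the term $\eps^4\omega_i^2$, and use $\|F\|_\infty\lesssim v^{-1/2}+\|U\|_\infty$, which follows from \eqref{eq:Q}. A union bound over $i$ and $m$ proves the lemma.

\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}
In this appendix put $N=n/\xi$, $r=\tau Nd$ and $\eps^2=r/S$, and keep $t$ and $W$ as above. By hypothesis, $\rho\eps^2$ is at most a small absolute constant. Also
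\[
2k/\xi\le r\le\nu d,\qquad \tau N\nu/g=\eps^2g .
\]
We use four events, each of probability at least $1-\xi/4$.

\smallskip\noindent{\it Step 1: degrees and flat vectors.}
The first event, given by Markov's inequality, is
\[
\chi:=\sum_i(D_{ii}-\Dc_{ii})^2/\Dc_{ii}\le4N .
\]
Let $\hat v_a=\sum_{i\in\Vc_a}D_{ii}$. By Cauchy--Schwarz, $|\hat v_a/v_a-1|\le\sqrt{\chi/v}\lesssim\sqrt{r/d}\le\eps g/\nu$.

Next apply the proof of Lemma~\ref{lem:dev} on the $k$-dimensional space of flat vectors. It gives the last bound of \eqref{eq:dev} for flat $x,y$, with $\eta\lesssim\eps g/\nu$ and failure probability $2ke^{-4r}\le\xi/4$. This is the second event. The proof of \eqref{eq:flat} uses only this bound and the one on $\hat v_a$, so \eqref{eq:flat} holds.

\smallskip\noindent{\it Step 2: centred matrices.}
The third event is that every centred $Y$, with any number of columns, satisfies
\begin{equation}\label{eq:groth}
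\|Y\|_A^2\le(\mu+g/8)\|Y\|_\Dc^2+O(N\nu/g)\|Y\|_\infty^2 .
\end{equation}
To prove this, let $s=C_1N\nu/g^2$ with $C_1$ large. Put
\[
\mathcal U=\{x:\|x\|_\infty\le1,\ \|x\|_\Dc^2\le s\},\qquad \Xi=(I-\Pi)(A-\Ac)(I-\Pi).
\]
For $x\in\mathcal U$, the vector $x'=x-\Pi x$ has $\|x'\|_\infty\le2$ and $\|x'\|_\Dc^2\le s$. Let $e$ be uniform of a given type. By (T3), applied class by class, the even moments of $\sum_{l\in e}x'_l$ are at most those of a sum of $|e|$ independent mean zero draws $z_l\in[-2,2]$. Symmetrization and Khintchine's inequality give
\[
\E\Big(\sum z_l\Big)^{2q}\le(8q)^q\,\E\Big(\sum z_l^2\Big)^q\le(8q)^q(4|e|)^{q-1}\,\E\sum_{l\in e}(x'_l)^2 .
\]
Summing over types,
\[
\sum_ep_e\big(|e|(x'_e)^2\big)^q\le(32q)^q\sum_l\Ac_{ll}(x'_l)^2\le(32q)^q\nu s .
\]
For $x,y\in\mathcal U$, we have $x^T\Xi y=\sum_e(h_e-p_e)|e|x'_ey'_e$. By Cauchy--Schwarz, (T4) applies with $\sigma^2\lesssim\nu s$ and $b\lesssim1$. Thus $|x^T\Xi y|\lesssim\sqrt{N\nu s}+N$ except with probability $2e^{-7N}$.

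The body $\mathcal U$ has a $1/4$-net in its own norm with at most $9^n$ points. The supremum over $\mathcal U\times\mathcal U$ is at most twice the maximum over pairs from the net. So the bound holds uniformly except with probability $2\cdot81^ne^{-7N}\le\xi/4$.

Suppose $\|Y\|_\infty\le1$ and $\|Y\|_\Dc^2\le s$. Every vector with entries $\pm\|Y_i\|$ lies in $\mathcal U$. Applying (T5) to the matrix $(\Xi_{ij}\|Y_i\|\|Y_j\|)$ gives $\Tr(Y^T\Xi Y)\lesssim\sqrt{N\nu s}+N$. For large $C_1$ this implies $\Tr(Y^T\Xi Y)\le gs/8$. By scaling, $\Tr(Y^T\Xi Y)\le\frac g8\max\{\|Y\|_\Dc^2,s\|Y\|_\infty^2\}$ for all $Y$, which proves \eqref{eq:groth}.

\smallskip\noindent{\it Step 3: the residual of flat vectors.}
For a fixed flat $f$, let $f'=\Dc^{-1}\Ac f$, which is flat, and $z=Af-Df'$. Then $z_i=\sum_{e\ni i}h_e(f_e-f'_i)$ has mean zero. Its variance is at most
\[
\sigma_i^2=\sum_{e\ni i}p_e(f_e-f_i')^2\le\sum_{e\ni i}p_ef_e^2 .
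\]
Read $0/0$ as $0$. If $D_{ii}\ge\Dc_{ii}/2$, then $z_i^2/D_{ii}\le2z_i^2/d$. Otherwise use $z_i^2/D_{ii}\le\sum_{e\ni i}h_e(f_e-f_i')^2$. The latter case has probability at most $4/d$ by Chebyshev's inequality, and conditioning on $h_e=1$ cannot increase that probability. Hence $\E\sum_iz_i^2/D_{ii}\le6\sum_i\sigma_i^2/d\le6\|f\|_\Ac^2/d$.

Apply this to the columns of $W$. With $R=AW-D\Dc^{-1}\Ac W$, Markov's inequality gives the fourth event,
\begin{equation}\label{eq:res}
\|D^{-1/2}R\|_\Fr^2\lesssim\frac{k\lambda}{\xi d}\lesssim\eps^2g^2 .
\end{equation}

\smallskip\noindent{\it Step 4: the maximizer.}
Choose a flat $F_0$ with $F_0^TDF_0=I$ and $F_0^TAF_0=\Lambda_0$ diagonal. By \eqref{eq:flat}, $\Lambda_0-tI\succeq(g/4)I$. The matrix $\Phi_0=F_0F_0^T=Z(Z^TDZ)^{-1}Z^T$ is feasible, because $1/\hat v_a\le2/v_a\le\tau$.

Let $\Phi=\Psi\Psi^T$ be a maximizer, and let $\widehat\Pi=\Phi_0D$ be the $D$-orthogonal projection onto flat vectors. Write $\Psi=F_0\Theta+\Delta$, where $\Theta=F_0^TD\Psi$. Then $\Delta=Y-\widehat\Pi Y$ for $Y=\Psi-\Pi\Psi$. This $Y$ is centred and has $\|Y\|_\infty^2\le4\tau$. Therefore
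\[
\|\widehat\Pi Y\|_D^2=\sum_a\frac1{\hat v_a}\Big\|\sum_{i\in\Vc_a}(D_{ii}-d_a)Y_i\Big\|^2\le8\tau\chi .
\]
Let $\vartheta=g/(100\nu)$. Using $A\preceq D$ and $|D_{ii}-d_a|\le\vartheta d_a+(D_{ii}-d_a)^2/(4\vartheta d_a)$, we get
\begin{align*}
\|\Delta\|_A^2&\le(1+\vartheta)\|Y\|_A^2+16\tau\chi/\vartheta,\\
\|\Delta\|_D^2&=\|Y\|_D^2-\|\widehat\Pi Y\|_D^2\ge(1-\vartheta)\|Y\|_\Dc^2-9\tau\chi/\vartheta .
\end{align*}
Since $(1+\vartheta)(\mu+g/8)\le(1-\vartheta)t$, \eqref{eq:groth} implies
\begin{equation}\label{eq:bulk}
\|\Delta\|_A^2-t\|\Delta\|_D^2\lesssim\tau N\nu/g=\eps^2g .
\end{equation}

Put $P=D^{1/2}\Phi D^{1/2}$ and $X_0=D^{1/2}F_0$, and define
\[
P_0=X_0^TPX_0=\Theta\Theta^T,\qquad P_1=(I-X_0X_0^T)PX_0=D^{1/2}\Delta\Theta^T .
\]
From $P^2\preceq P$ we get $P_1^TP_1\preceq P_0-P_0^2\preceq I-P_0$. Let $y=\Tr((\Lambda_0-tI)(I-P_0))^{1/2}$. By optimality, and since $\Tr(D\Phi)=\Tr(D\Phi_0)$,
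\[
0\le\Tr\big((A-tD)(\Phi-\Phi_0)\big)=-y^2+2\Tr(F_0^TA\Delta\Theta^T)+\|\Delta\|_A^2-t\|\Delta\|_D^2 .
\]
Write $F_0(\Lambda_0-tI)^{-1/2}=W\Gamma$. By \eqref{eq:flat}, $\lambda\|\Gamma\|^2\le2\|\Lambda_0(\Lambda_0-tI)^{-1}\|\le10\lambda/g$. Also $W^TA\Delta=R^T\Delta$, because $\Delta$ is $D$-orthogonal to flat vectors. The rows of $R$ at isolated nodes vanish. By \eqref{eq:res},
\[
\Tr(F_0^TA\Delta\Theta^T)\le\|\Gamma\|\,\|D^{-1/2}R\|_\Fr\,\|P_1(\Lambda_0-tI)^{1/2}\|_\Fr\lesssim\eps\sqrt g\,y .
\]
With \eqref{eq:bulk}, this gives $y^2\lesssim\eps^2g$. Hence
\[
\|P-X_0X_0^T\|_\Fr^2\le2\Tr(I-P_0)\le8y^2/g\lesssim\eps^2 .
\]

\smallskip\noindent{\it Step 5: rounding.}
The matrix $XX^T$ is a nearest rank $k$ orthogonal projection to $P$. So $\|XX^T-X_0X_0^T\|_\Fr\lesssim\eps$, and some orthogonal $Q$ satisfies
\[
\|X-D^{1/2}Z(Z^TDZ)^{-1/2}Q\|_\Fr\lesssim\eps .
\]
At most $4\chi/d\lesssim n_k\eps^2$ nodes have $D_{ii}<\Dc_{ii}/2$, where we used $S\le d$. The other nodes have $D_{ii}/\hat v_{\psi_i}\ge1/(4n_1)$. By \eqref{eq:unit}, $\|\overline X-ZQ\|_\Fr^2\lesssim n_1\eps^2$.

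The number of nodes $i$ whose assigned centre is at distance at least $1/\sqrt2$ from $Q_{\psi_i}$ is at most $2(1+\gamma)^2\|\overline X-ZQ\|_\Fr^2\lesssim n_1\eps^2$. This number is less than $n_k$. So each of the $k$ disjoint open balls of radius $1/\sqrt2$ about the $Q_a$ contains exactly one centre, and all remaining nodes are labelled correctly. Thus $\err\lesssim n_1\eps^2=n_1\tau nd/(\xi S)$.

\section{Proofs for Section~\ref{sec:special}}
\subsection{Proof of Corollary~\ref{cor:bal}}
The matrices $J$ and $\Dc$ are multiples of the identity. The matrix $G$ is a non-negative multiple of the all-ones matrix plus $\sum_m\frac{p^{(m)}}m\binom{n/k-2}{m-2}I$. Hence
\[
gd=\delta d=\frac nk\sum_m\frac{p^{(m)}}m\binom{n/k-2}{m-2}\in[d_*/2,\ d_*].
\]
Also $d/\bar m=\Tr(\Ac)/n=\E|\Ec|/n$. So $S\ge\frac14\min\{d_*,\,nd_*^2/\E|\Ec|\}$, and Theorem~\ref{thm:main} applies with $\kappa=\rho=1$.

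\subsection{Proof of Theorem~\ref{thm:lower}}
The flat eigenvectors of $\Dc^{-1}\Ac$ are the constant vector, with eigenvalue $1$, and the vector of class signs. By symmetry, for every node $i$,
\[
\lambda=\frac{\sum_ep_es_e^2}{m^2\sum_ep_e}=\frac1{m^2d}\sum_{e\ni i}p_es_e^2 .
\]
As $n\to\infty$, the law of $|s_e|$ under the weights $p_e$ tends to that of the absolute value of a sum of $m$ independent signs with mean $\tanh\theta$. So $\lambda\to1/m+(1-1/m)\tanh^2\theta$. Taking the trace gives $1+\lambda+(n-2)\mu=n/m$, so $\mu\to1/m$. This gives the limit of $g$. For large $n$, we have $g\ge\theta^2/4$ and all $p_e\le1/2$.

Swap the classes of two nodes on opposite sides, and call the new probabilities $p'_e$. Only sets containing exactly one of the two nodes are affected, and for these $s_e$ changes by $2$. Thus
\[
|\ln(p'_e/p_e)|\le2\theta\min\{1,\theta(|s_e|+2)\}\le2 .
\]
The Kullback--Leibler divergence between the two laws is at most
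\[
\sum_e\frac{2(p_e-p_e')^2}{p_e'}\lesssim\sum_ep_e\ln^2\frac{p'_e}{p_e}\lesssim d\theta^2\min\{1,\theta^2(m^2\lambda+4)\}.
\]
If $mg\le1$, then $\lambda\le g+1/m$ gives $m^2\lambda+4\le4m$. In all cases the divergence is therefore at most $Cdg\min\{1,mg\}=CS$.

Fix a balanced partition and $\ell=\lfloor n/4\rfloor$ disjoint pairs of nodes on opposite sides. For $x\in\{0,1\}^\ell$, let $\psi_x$ swap the pairs selected by $x$. Then $\mathsf{Err}(\psi_x,\psi_y)$ is twice the Hamming distance between $x$ and $y$. If $\psi_{x'}$ is nearest to $\psi'$, the triangle inequality shows that $\mathsf{Err}(\psi_x,\psi')$ is at least the Hamming distance between $x$ and $x'$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that the maximal expected Hamming loss is at least $\frac\ell4e^{-b}$ when neighbouring laws have divergence at most $b$. This gives the first bound.

For the second, take the $\ell$ partitions with exactly one swapped pair. Each has divergence at most $CS$ from the law under $\psi_0$. So the mutual information under the uniform prior is at most $CS$. By Fano's inequality, the error probability is at least $1-(CS+\ln2)/\ln\ell$.

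\section*{References}
\begingroup\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

E. Abbe, J. Fan, K. Wang and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48.

Y. Bilu and N. Linial (2006). Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26.

S. Boucheron, G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

O. Bousquet and A. Elisseeff (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2.

C. Deng, X.-J. Xu and S. Ying (2023). Strong consistency of spectral clustering for the sparse degree-corrected hypergraph stochastic block model. arXiv:2309.10416.

S. Deng, S. Ling and T. Strohmer (2020). Strong consistency, graph Laplacians, and the stochastic block model. arXiv:2004.09780.

I. Dumitriu and H.-X. Wang (2023). Optimal and exact recovery on the general nonuniform hypergraph stochastic block model. arXiv:2304.13139.

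I. Dumitriu, H.-X. Wang and Y. Zhu (2021). Partial recovery and weak consistency in the non-uniform hypergraph stochastic block model. arXiv:2112.11671.

M. Fernandez V, L. Stephan and Y. Zhu (2026). Achieving the Kesten--Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.

J. Gaudio and N. Joshi (2022). Community detection in the hypergraph SBM: exact recovery given the similarity matrix. arXiv:2208.12227.

D. Ghoshdastidar and A. Dukkipati (2017). Consistency of spectral hypergraph partitioning under planted partition model. \emph{Ann. Statist.} 45. arXiv:1505.01582.

C. Giraud and N. Verzelen (2019). Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Math. Stat. Learn.} 1.

T. Gonzalez (1985). Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.} 38.

O. Gu\'edon and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165.

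W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman and A. Wu (2004). A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.} 28.

J. Lee, D. Kim and H. W. Chung (2020). Robust hypergraph clustering via convex relaxation of truncated MLE. arXiv:2003.10038.

J. Lei and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.

I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

L. Stephan and Y. Zhu (2022). Sparse random hypergraphs: non-backtracking spectra and community detection. arXiv:2203.07346.

J. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

A. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

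V. Q. Vu, J. Cho, J. Lei and K. Rohe (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{Adv. Neural Inf. Process. Syst.} 26.

H.-X. Wang (2023). Information-theoretic limits and strong consistency on binary non-uniform hypergraph stochastic block models. arXiv:2306.06845.

A. Y. Zhang and H. H. Zhou (2022). Leave-one-out singular subspace perturbation analysis for spectral clustering. arXiv:2205.14855.

D. Zhou, J. Huang and B. Sch\"olkopf (2007). Learning with hypergraphs: clustering, classification, and embedding. \emph{Adv. Neural Inf. Process. Syst.} 19.

\endgroup
\end{document}
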